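# From Blind Super-Resolution to Blind Nonlinear System Identification through Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint recovery of an unknown *nonlinear* system $F$ and of $N$ unknown inputs $x_n=C_nm_n\in\mathbb R^L$, $\|m_n\|=1$, from the outputs $F(x_n)$. The matrices $C_n$ are known, Gaussian, and have $K$ columns. The system may belong to any $D$-dimensional convex family of Lipschitz maps, and need not be smooth, invertible or time invariant. We show that a sequence of convex programs recovers all but a small fraction of the inputs, with certified error bounds, once the effective rank $r$ of the best linear approximation of $F$ obeys $r\gtrsim K+D/N$ up to log factors. If any half of the inputs would stably determine the system were they known, then the system and all the inputs are recovered exactly. Applications include blind super-resolution through a fully unknown filter and an unknown nonlinearity, and the inversion of nonparametric systems with memory from a single output. The proof hides each subspace among random decoy directions. The weight that an estimate puts on the decoys measures its error, whatever the system is.

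## 1 Introduction

In *blind system identification*, one observes the outputs of an unknown system driven by unknown inputs and wants to recover both. When each input lies in a known subspace, the problem reads

$$
\text{find } F\in\mathcal F,\ m_1,\dots,m_N\in\mathbb R^K\quad\text{subject to}\quad y_n=F(C_nm_n),\quad n=1,\dots,N.
$$

If $\mathcal F$ consists of all circular convolutions on $\mathbb R^L$, this is blind deconvolution with diverse inputs. Cosse [1] showed that nuclear norm minimization solves it when $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$, up to coherence and log factors. The filter may be low pass, so his result covers blind super-resolution. He then asked how complex the system can be made while recovery remains provable, and listed spatially varying, general linear, and nonlinear systems. This paper treats the last and broadest of these problems.

### 1.1 An instructive example

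Take $F(x)=h*f(x)$, where $h$ is an unknown low pass filter and $f$ is an unknown saturation applied entrywise. The data are no longer bilinear in the unknowns. A polynomial $f$ of degree $p$ could still be lifted, but each input would then carry of order $K^p$ unknowns. Treating the nonlinearity as noise leaves an error of order $\sqrt{K/L}$, even without a filter.

It is natural to alternate between fitting the system and correcting the inputs. However, a model with many parameters may fit a few wrong inputs perfectly. The residuals then do not reveal which estimates are wrong, and these estimates corrupt later fits. We therefore need an error certificate that does not rely on the fitted model.

### 1.2 Connections with existing work

- *Linear systems.* Ahmed, Recht and Romberg [2] introduced lifting for blind deconvolution. With diverse inputs, nearly linear sample complexities were obtained for sparse filters in [3] and for invertible filters in [4]. Nonconvex methods appear in [5, 6], identifiability at the parameter count in [7], and linear systems with sparse inputs in [8].
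- *Nonlinear systems.* Blind methods for Volterra, Wiener and Hammerstein systems rely on multichannel equalizers or on input statistics [9–11]. Finite sample theory, such as [12], assumes observed inputs. We know of no earlier polynomial time guarantee for exact blind recovery over general nonlinear families.
- *Unknown link functions.* The linear part of a system under Gaussian input goes back to Bussgang [13]. Plan and Vershynin [14] use it to reach the error $\sqrt{K/L}$ for an unknown memoryless nonlinearity. The closest precedent for our iteration is the Isotron [15, 16], which alternates between fitting a monotone scalar link and a perceptron step.

Several ideas in the proof have origins elsewhere. The correction term in our update is of the kind used in message passing [17]. The decoys are related to knockoffs [18] and to cross validation in compressed sensing [19], and we reuse them by the counting argument of [20]. The Gaussian change of variables in Section 3.2 is classical [21]. The weights in Section 4.1 are inspired by [22].

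Sections 1.3 and 1.4 give the model and the results. Section 2 proves the main theorem from three lemmas, which are established in Section 3. Section 4 treats exact recovery, and Section 5 gives applications.

### 1.3 Problem formulation

We write $a\lesssim b$ or $a=O(b)$ for bounds with absolute constants, and $\nabla$ for the Jacobian. A map is *centered* if it has mean zero under the standard Gaussian law. On centered maps, the Euclidean Lipschitz constant $\operatorname{Lip}$ is a norm. We observe $C_n$ and $y_n$, where

$$
x_n=C_nm_n,\qquad y_n=F(x_n,\omega_n)\in\mathbb R^M,\qquad n=1,\dots,N. \tag{1}
$$

The matrices $C_n\in\mathbb R^{L\times K}$ and the optional noise vectors $\omega_n$ have independent $\mathcal N(0,1)$ entries. The $m_n$ are arbitrary fixed unit vectors. The map $F$ is centered and $1$-Lipschitz. A time invariant system becomes centered when the time average is removed from each output.

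The best linear approximation of the system is

$$
H=\mathbb E[y_nx_n^T]=\mathbb E\,\nabla_xF,\qquad \|H\|\le1 .
$$

We call $\|H\|_F^2$ the *effective rank*, and assume that a lower bound $r\le\|H\|_F^2$ is known. For a convolution of norm one, the effective rank is $L/\mu_h^2$, where $\mu_h^2=L\|\hat h\|_\infty^2/\|\hat h\|^2$ is the usual coherence.

The *model* is a known compact convex set $\mathcal F$ of centered $1$-Lipschitz maps $\mathbb R^L\to\mathbb R^M$. It is closed under $G\mapsto G(-\,\cdot)$ and its span has dimension at most $D$. We are also given a space $\mathcal A$ of matrices, of dimension at most $D$, that contains $H^T$. When $F\in\mathcal F$, one can take the span of the matrices $(\mathbb E\nabla G)^T$, $G\in\mathcal F$. The pairs $(F,m_n)$ and $(F(-\,\cdot),-m_n)$ give the same data, so one global sign is lost.

Three definitions will be used throughout.

- A matrix $A\in\mathbb R^{L\times M}$ is *$\rho$-matched* if $\|A\|\le1$ and $\|A\|_F^2\le\rho\le\operatorname{tr}(AH)$. For example, $rH^T/\|H\|_F^2$ is $r$-matched.
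- A map $G:\mathbb R^L\to\mathbb R^L$ is *$\rho$-tame* if $G=B\Phi$, with $\Phi$ centered and $1$-Lipschitz, $\|B\|\le1$ and $\|B\|_F^2\le\rho$.
- A *relation* is a pair $\Psi=(A,G)$ of an $L\times M$ matrix and a centered Lipschitz map on $\mathbb R^L$. It stands for the equation $Ay=G(x)$.

Running times count real arithmetic operations. We assume that a basis of the model can be evaluated, that its linear parts are known, and that convex programs over the model are tractable.

### 1.4 Main results

Given an integer $T\ge1$ and $\eta\in(0,1)$, set

$$
\ell=\log(2LND),\qquad K_1=K+T+\ell,\qquad \Lambda=K_1\log\Big(e+\frac L{K_1}\Big)+\frac{D\ell^3}{\eta N}.
$$

**Theorem 1.** *There are an absolute constant $c_0$ and a polynomial time algorithm with the following property. Assume $r\ge c_0\Lambda$. Fix an unknown $G_*\in\mathcal F$ and a known $\sigma\ge0$. Outside an event of probability $1/(LN)$, if*

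$$
\max_n\|y_n-G_*(x_n)\|\le\sigma\sqrt r, \tag{2}
$$

*then the algorithm returns vectors $\hat m_n$ and numbers $\varepsilon_n$ such that:*

1. *for one sign $s$ and every $n$, $\|\hat m_n-s\,m_n\|\le\varepsilon_n$;*
2. *for all but at most $\eta N$ indices, $\varepsilon_n\le\max\{2^{-T},\,c_0\sigma\sqrt{\Lambda/r}\}$.*

*If $\sigma=0$ and $\eta N<1$, the iterations can be continued indefinitely, and each one halves every $\varepsilon_n$.*

The number $\sigma$ accounts for both noise and model error. Theorem 1 does not assume that the system is identifiable. When it is, recovery is exact.

**Theorem 2.** *Let $y_n=F(x_n)$ with $F\in\mathcal F$. Let $\kappa\ge1$, $T\ge\log_2\kappa+5\ell$, $\eta=1/8$ and $r\ge c_0\Lambda$. Outside an event of probability $2/(LN)$, if*

$$
\operatorname{Lip}(\Delta)^2\le\kappa^2\sum_{n\in S}\|\Delta(x_n)\|^2\quad\text{for all }\Delta\in\operatorname{span}\mathcal F\text{ and all }|S|\ge N/2, \tag{3}
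$$

*then an algorithm with polynomial time steps converges geometrically to $F$ and to all the $m_n$, up to the global sign.*

Condition (3) concerns only the problem with known inputs, and $\kappa$ enters only through its logarithm. There are $NM$ equations for $N(K-1)+D$ unknowns. When $r\asymp M$, the requirement $r\gtrsim K+D/N$ therefore matches this count up to log factors.

The system may also be described implicitly.

**Theorem 3.** *In place of $\mathcal F$ and $\mathcal A$, let $\mathcal K$ be a known compact convex set of relations with $r$-tame second components. Assume that it spans at most $D$ dimensions and is closed under $(A,G)\mapsto(-A,-G(-\,\cdot))$. Fix $(A_*,G_*)\in\mathcal K$ with $A_*$ $r$-matched. Then Theorem 1 holds with (2) replaced by $\max_n\|A_*y_n-G_*(x_n)\|\le\sigma\sqrt r$.*

If running time is ignored, the decoys reach the parameter count itself, with no convexity, Lipschitz bound or linear part.

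**Theorem 4.** *Let $F_\theta(x)$ be jointly semialgebraic in $\theta\in\mathbb R^D$ and $x$, and let $y_n=F_{\theta_*}(x_n)$. Assume that $\nabla F_{\theta_*}$ has rank at least $r_0\ge K$ almost everywhere. There is a randomized decoder, using only the family and $r_0$, that almost surely recovers all but at most $D/(r_0-K+1)$ of the $m_n$ exactly, each up to sign.*

This bound is less than $N$ precisely when $Nr_0>N(K-1)+D$.

## 2 Proof of Theorem 1

Section 2.1 constructs the certificate and Section 2.2 collects tail bounds. Section 2.3 gives the starting point. Sections 2.4 and 2.5 define and analyze the iteration. We set

$$
J=\lceil c_2K_1\rceil,\qquad K'=K+J,\qquad\lambda=c_1\Lambda,\qquad\delta=\lambda/L,
$$

where the absolute constants $1\ll c_2\ll c_1\ll c_0$ are chosen in this order. Since $r\le L$, we may assume that $L$ is large, that $\lambda/r$ is small, that $K'+\ell\le\lambda/8$, and that $(3/\delta)^{K'+1}\le e^\lambda$.

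### 2.1 Decoys and certificates

Draw independent standard Gaussian matrices $C_n'\in\mathbb R^{L\times J}$ and Haar orthogonal matrices $O_n$ of size $K'$. Define

$$
\tilde C_n=[C_n,C_n']O_n^T,\qquad\tilde m_n=O_n(m_n,0),
$$

so that $x_n=\tilde C_n\tilde m_n$. Let $\Pi_n$ be the known projector onto the last $J$ columns of $O_n$. Let $P_n$ be the unknown projector onto $\tilde m_n^\perp$.

**Lemma 1.** *Given the $O_n$, the padded data follow model (1) in dimension $K'$. Given all the triples $(\tilde C_n,\tilde m_n,y_n)$, the ranges of the $\Pi_n$ are independent uniform $J$-dimensional subspaces of the spaces $\tilde m_n^\perp$. Both statements hold for any $J\ge1$.*

*Proof.* Given $O_n$, the matrix $\tilde C_n$ is standard Gaussian, so it is independent of $O_n$. The output $F(\tilde C_n\tilde m_n,\omega_n)$ involves $O_n$ only through $\tilde m_n$. Given $\tilde m_n$, the law of $O_n$ is invariant under left multiplication by orthogonal matrices that fix $\tilde m_n$. ∎

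Thus $\|\Pi_nu\|\le\|P_nu\|$ for every $u$. For a fixed $u$ with $P_nu\ne0$, the squared ratio has the conditional law of $\chi^2_J/(\chi^2_J+\chi^2_{K-1})$. As $J\ge K$,

$$
\Pr\big(\|P_nu\|>2\|\Pi_nu\|\big)\le2e^{-cJ} \tag{4}
$$

with an absolute $c>0$.

From now on we work with the padded problem and **drop the tildes**. An estimate $v_n$ is converted back by keeping the first $K$ coordinates of $O_n^Tv_n$, which does not increase its error. We will often use that $P_nC_n^T$ is Gaussian and independent of $(x_n,y_n)$, given $O_n$.

### 2.2 Gaussian tails

We use the following standard facts.

**(a)** [23] For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\lesssim\sqrt p\,\big\|\|\nabla f\|\big\|_{L^p}$.

**(b)** [24] If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq\beta I$, then $\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+\beta(t+\log d)$ with probability at least $1-e^{-t}$.

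**(c)** [25] For a measurable stationary process $Z_\theta\ge0$, $\Pr\big(\sup_{\phi>0}\phi^{-1}\int_0^\phi Z_\theta\,d\theta>\delta\big)\lesssim\mathbb EZ_0/\delta$.

**(d)** $\|C_n\|\le3\sqrt L$ with probability at least $1-e^{-L/2}$.

**Lemma 2.** *Let $\Phi(x,\omega)$ be centered and $1$-Lipschitz, let $B$ be a fixed matrix, and let $t\ge1$. With probability $1-O(e^{-t})$,*

$$
\|B\Phi\|\lesssim\|B\|_F+\sqrt t\,\|B\|.
$$

*If $B$ has $L$ rows, then $Z=\langle x,B\Phi\rangle$ has variance $O(\|B\|_F^2)$, and $|Z-\mathbb EZ|\lesssim\sqrt t\,\|B\|_F+t\|B\|$ with probability $1-O(e^{-t})$.*

*Proof.* Fact (a) with $p=2$, applied to each coordinate, gives $\mathbb E\|B\Phi\|^2\lesssim\|B\|_F^2$. The function $\|B\Phi\|$ is $\|B\|$-Lipschitz, so its $L^p$ norm is $O(\|B\|_F+\sqrt p\,\|B\|)$. The same holds for $\|B^Tx\|$, and $\|\nabla Z\|\le\|B\Phi\|+\|B^Tx\|$. Apply (a) to $Z$, then Markov's inequality with $p=2t$. ∎

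In particular, suppose $\|B\|\le1$, $\|B\|_F^2\le\rho$ and $\lambda\le\rho$. Splitting $C_n^T=m_nx_n^T+P_nC_n^T$ gives

$$
\big\|C_n^TB\Phi(x_n,\omega_n)-(\mathbb EZ)\,m_n\big\|\lesssim\sqrt{\rho\lambda}\quad\text{with probability }1-O(e^{-\lambda}). \tag{5}
$$

### 2.3 Ansatz

By (5), the vector $C_n^TAy_n$ points close to $m_n$ whenever $A$ is matched. The next lemma, proved in Section 3.1, finds such a matrix blindly. Let $N_0=\lceil D\ell^3/\lambda\rceil$. Either $N_0=1$ or $N_0\le2\eta N/c_1$.

**Lemma 3.** *Suppose $\mathcal A$ contains an $r$-matched matrix. From the first $N_0$ pairs $(C_n,y_n)$ one can compute in polynomial time a matrix $A$ such that, with probability $1-O(e^{-2\ell})$, one of $\pm A$ is $\gamma^2r$-matched. Here $\gamma\in(0,1)$ is an absolute constant. The matrix $A$ belongs to a deterministic set of size at most $e^{2D\ell}$.*

If $N_0\ge2$, we set these $N_0$ inputs aside and report $\hat m_n=0$, $\varepsilon_n=1$ for them. If $N_0=1$, nothing is set aside. The remaining indices are called *active*.

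### 2.4 The regularity property

Let $\gamma^2r\le\rho\le L$. For a relation $\Psi=(A,G)$ and a unit vector $v$, define

$$
\begin{aligned}
\tau(G)&=\mathbb E\langle x,G(x)\rangle=\mathbb E\operatorname{tr}\nabla G(x),\\
R_n(\Psi,v)&=Ay_n-G(C_nv),\\
p_n(\Psi,v)&=\tau(G)v+C_n^TR_n(\Psi,v),\\
E_n(G,v)&=C_n^T\big(G(C_nv)-G(x_n)\big)-\tau(G)(v-m_n).
\end{aligned}
$$

The residual $R_n$ and the update $p_n$ are computable and linear in $\Psi$. They satisfy

$$
p_n(\Psi,v)=\tau(G)m_n+C_n^TR_n(\Psi,m_n)-E_n(G,v). \tag{6}
$$

Call $n$ *regular for $\Psi$* if, for all unit vectors $v$,

$$
\|E_n(G,v)\|\le c_3\sqrt{\rho\lambda}\,\|v-m_n\|, \tag{R1}
$$

$$
\|G(C_nv)-G(x_n)\|\le c_3\sqrt\rho\,\|v-m_n\|, \tag{R2}
$$

$$
\|P_nC_n^TR_n(\Psi,m_n)\|\le c_3\sqrt\lambda\,\|R_n(\Psi,m_n)\|. \tag{R3}
$$

The absolute constant $c_3$ does not depend on $c_0,c_1,c_2$. The next two lemmas are proved in Sections 3.2 and 3.3.

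**Lemma 4.** *For a fixed $\rho$-tame $G$ and a fixed $n$, (R1) and (R2) hold for all $v$, with $c_3/2$ in place of $c_3$, with probability at least $1-e^{-\lambda}$.*

**Lemma 5.** *Let $\mathcal R$ be a fixed linear space of relations of dimension at most $2D$. There is $b\lesssim D\ell/\lambda$ such that, with probability $1-O(e^{-\lambda/2})$, the following holds for every $\Psi=(A,G)\in\mathcal R$. At most $b$ indices violate (R3), and if $G$ is $\rho$-tame, at most $b$ indices are irregular.*

### 2.5 The contraction property

Take $A$ from Lemma 3 and put $\rho=\gamma^2r$. After changing the global sign in $F$, $G_*$ and the $m_n$ if necessary, $A$ is $\rho$-matched. Define

$$
\mathcal K=\{(A,AG):G\in\mathcal F\},\qquad\Psi_*=(A,AG_*),\qquad\mathcal R=\mathbb RA\times A\operatorname{span}\mathcal F .
$$

**The algorithm.** For each active $n$, start from $v_n=C_n^TAy_n/\|C_n^TAy_n\|$ and $\varepsilon_n=1/4$. Repeat the following round $2T$ times.

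1. By a deterministic rule, find $\Psi\in\mathcal K$ such that, for all active $n$,
$$
\|R_n(\Psi,v_n)\|\le2c_3\sqrt\rho\,\varepsilon_n+\sigma\sqrt r,\qquad\langle v_n,p_n(\Psi,v_n)\rangle\ge\rho/2. \tag{7}
$$
This is a convex program. Stop if it is infeasible.
2. Put $u_n=p_n(\Psi,v_n)/\|p_n(\Psi,v_n)\|$. If $\|\Pi_nu_n\|\le\varepsilon_n/8$, replace $(v_n,\varepsilon_n)$ by $(u_n,\varepsilon_n/2)$.

**The good event.** Suppose first that $A$ is deterministic. For every active $n$, apply (d), apply (5) to $Ay_n$ and to $AG_*(x_n)$, and apply Lemma 4 to $AG_*$. Apply Lemma 5 to $\mathcal R$ on the active indices. All the conclusions hold with probability $1-O(e^{-\lambda/2})$.

If $N_0\ge2$, the active data are independent of $A$, so we may condition on it. If $N_0=1$, then $D\ell^3\le\lambda$, and we take a union bound over the at most $e^{2D\ell}\le e^{\lambda/4}$ values of $A$.

On this event, (5) shows that the starting points obey $\|v_n-m_n\|\le1/4$. Combining (5), (6) and (R1) gives

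$$
\|p_n(\Psi_*,v)-\operatorname{tr}(AH)\,m_n\|\lesssim\sqrt{\rho\lambda}\quad\text{for all unit }v. \tag{8}
$$

**The certificates are valid.** Fix $n$. Condition on the triples of Lemma 1 and on all $\Pi_{n'}$ with $n'\ne n$. The algorithm learns one bit about $\Pi_n$ per round. Every vector that it tests against $\Pi_n$ therefore belongs to a list of fewer than $4^T$ vectors that does not depend on $\Pi_n$. By (4), outside an event of probability $2N4^Te^{-cJ}\le e^{-2\ell}$, all tested vectors satisfy $\|P_nu_n\|\le2\|\Pi_nu_n\|$.

We now show by induction that $\|v_n-m_n\|\le\varepsilon_n$. If this holds before a round, then $\Psi_*$ satisfies (7) by (2), (R2) and (8). It does so with slack, so approximate solvers suffice. An accepted $u_n$ has $\|P_nu_n\|\le\varepsilon_n/4$, and hence lies within $\varepsilon_n/2$ of $m_n$ or of $-m_n$. The second case is excluded by $\langle v_n,u_n\rangle>0$. This proves assertion 1.

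**Most inputs improve.** Let $n$ be regular for the relation $\Psi$ found in a round. By (7) and (R2),

$$
\|R_n(\Psi,m_n)\|\le3c_3\sqrt\rho\,\varepsilon_n+\sigma\sqrt r .
$$

Apply $P_n$ to (6), and use (R1), (R3) and $\|p_n\|\ge\rho/2$. This gives

$$
\|\Pi_nu_n\|\le\|P_nu_n\|\lesssim\sqrt{\lambda/r}\,(\varepsilon_n+\sigma). \tag{9}
$$

So $u_n$ is accepted whenever $\varepsilon_n\ge c_0\sigma\sqrt{\Lambda/r}$. An active index that ends above the bound of assertion 2 was rejected in more than $T$ rounds, and was irregular in each of them. Each of the $2T$ rounds has at most $b$ irregular indices, so there are at most $2b$ such indices. With those set aside, they number at most $\eta N$.

The total failure probability is $O(e^{-2\ell})\le1/(LN)$. Finally, if $\sigma=0$ and $\eta N<1$, then $N_0=1$ and $b<1$. Every index is then active and regular for every $\Psi\in\mathcal K$. Inequality (9) gives $\|P_nu_n\|\le\varepsilon_n/8$ directly, for any number of rounds. This proves Theorem 1. ∎

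*Proof of Theorem 3.* Let $\mathcal A$ be the span of the first components of $\mathcal K$. Lemma 3 gives the starting points as before. Run the rounds with the given $\mathcal K$, with $\rho=r$, and with $\mathcal R=\operatorname{span}\mathcal K$. Take $\Psi_*=(A_*,G_*)$ or its reflection, according to the global sign, and require the good event for both signs. The argument above used only that $\Psi_*$ has a matched first component, a tame second component, and residuals at most $\sigma\sqrt r$. ∎

## 3 Proofs of auxiliary lemmas

### 3.1 Proof of Lemma 3

Let $A_1,\dots,A_d$ be a Frobenius orthonormal basis of $\mathcal A$. Define

$$
Y_n=[A_1y_n,\dots,A_dy_n],\qquad\Gamma=N_0I+\sum_{n\le N_0}Y_n^TY_n .
$$

Let $S$ be the set of $n\le N_0$ with $\operatorname{tr}(\Gamma^{-1}Y_n^TY_n)\le2D/N_0$. These traces sum to at most $D$, so $|S|\ge N_0/2$. Solve the eigenvalue problem

$$
\hat a\in\arg\max\Big\{\sum_{n\in S}\|C_n^TY_na\|^2:\ a^T\Gamma a\le N_0\Big\}.
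$$

With $g_j=\operatorname{tr}(A_jH)$ and $\zeta_n=Y_n^Tx_n-g$, we have

$$
C_n^TY_na=(g^Ta)\,m_n+(\zeta_n^Ta)\,m_n+P_nC_n^TY_na. \tag{10}
$$

Each estimate below holds with probability $1-O(e^{-2\ell})$.

By Lemma 2, $\mathbb E\zeta_n\zeta_n^T\preceq O(1)I$, and all the coordinates of all the $\zeta_n$ are $O(\ell)$. Fact (b), applied after truncation, gives

$$
\sum_{n\le N_0}\zeta_n\zeta_n^T\preceq O(N_0+D\ell^3)\,I\preceq O(\lambda)\,\Gamma .
$$

Next, condition on the $(x_n,y_n)$, which fixes $\Gamma$ and $S$. In an orthonormal basis of $m_n^\perp$, the matrix $P_nC_n^T$ has $K'-1$ independent standard Gaussian rows $z_{nk}^T$. For $n\in S$, the vectors $\Gamma^{-1/2}Y_n^Tz_{nk}$ all have squared norm $O(D\ell/N_0)$. Their covariances sum to at most $K'I$. Fact (b), again after truncation, gives for all $a$

$$
\sum_{n\in S}\|P_nC_n^TY_na\|^2\lesssim(K'+D\ell^2/N_0)\,a^T\Gamma a\lesssim\lambda\,a^T\Gamma a .
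$$

By (10), the square root of the objective is $\sqrt{|S|}\,|g^Ta|+O(\sqrt{\lambda N_0})$ on the feasible set. Let $a_*$ be the coordinates of a fixed $r$-matched matrix. Then $g^Ta_*\ge r$, and $a_*^T\Gamma a_*\lesssim N_0r$ by Lemma 2. Comparison with a feasible multiple of $a_*$ yields $|g^T\hat a|\ge3\gamma\sqrt r$ for an absolute $\gamma\in(0,1)$. Moreover $\|\hat a\|\le1$.

Round the coordinates of $\hat a$ toward zero to multiples of $1/(LD)$. There are at most $(3LD)^D\le e^{2D\ell}$ outcomes. Since $\|g\|\le\sqrt L$, the number $g^T\hat a$ changes by at most $1$.

Now clip the singular values of $\sum_j\hat a_jA_j$ at the level $\theta=1/(4\gamma\sqrt r)$. As $(s-\theta)_+\le s^2/(4\theta)$ and $\|H\|\le1$, the trace against $H$ changes by at most $\gamma\sqrt r$. Its modulus thus remains at least $\gamma\sqrt r$. Multiplying the clipped matrix by $\gamma\sqrt r$ gives $A$. ∎

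### 3.2 Proof of Lemma 4

Write $G=B\Phi$ and omit the index $n$. The Jacobian of $G$ need not be continuous, so we first show that its trace concentrates.

*Step 1: the divergence.* For $|s|\le1/2$, the map $x\mapsto x+sG(x)$ is a bi-Lipschitz bijection of $\mathbb R^L$. Changing variables in the Gaussian integral gives

$$
\mathbb E\Big[\det(I+s\nabla G)\,e^{-s\langle x,G\rangle-s^2\|G\|^2/2}\Big]=1 .
$$

The power series of the logarithm gives $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$ for $\|X\|\le1/2$. By Markov's inequality, with probability at least $1-e^{-3\lambda}$,

$$
s\big(\operatorname{tr}\nabla G-\langle x,G\rangle\big)\le3\lambda+s^2\big(\rho+\|G\|^2/2\big).
$$

Take $s=\pm\sqrt{\lambda/\rho}$, and bound $\|G\|$ and $\langle x,G\rangle-\tau(G)$ by Lemma 2. With probability $1-O(e^{-3\lambda})$,

$$
|\operatorname{tr}\nabla G(x)-\tau(G)|\lesssim\sqrt{\rho\lambda}. \tag{11}
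$$

*Step 2: one great circle.* Fix a unit vector $e\perp m$ and put $v_\theta=m\cos\theta+e\sin\theta$. For each $\theta$, the vectors $x_\theta=Cv_\theta$ and $z_\theta=C\dot v_\theta$, and the restriction $C_\perp$ of $C$ to $\{m,e\}^\perp$, are independent and standard Gaussian. Let $U=\nabla G(x_\theta)$. By the theorems of Rademacher and Fubini, almost surely, for almost every $\theta$,

$$
\frac d{d\theta}G(Cv_\theta)=Uz_\theta,\qquad\frac d{d\theta}E(G,v_\theta)=C^TUz_\theta-\tau(G)\dot v_\theta .
$$

The components of the latter vector along $v_\theta$, along $\dot v_\theta$ and on $\{m,e\}^\perp$ are

$$
\langle U^Tx_\theta,z_\theta\rangle,\qquad z_\theta^TUz_\theta-\tau(G),\qquad C_\perp^TUz_\theta .
$$

We have $\|U\|\le1$, $\|U\|_F^2\le\rho$ and $\|U^Tx_\theta\|\le\|B^Tx_\theta\|$. Apply Lemma 2 and (11) to $x_\theta$. Then apply Lemma 2 and the Gaussian tail bound to $z_\theta$ and $C_\perp$, conditionally on $x_\theta$. With probability $1-O(e^{-3\lambda})$, we get $\|Uz_\theta\|\lesssim\sqrt\rho$, and the three components are $O(\sqrt{\rho\lambda})$. Call $\theta$ *bad* if one of these bounds fails.

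Rotations of the plane spanned by $m$ and $e$ preserve the law of $C$, so the indicator of bad angles is stationary. By (c), with probability $1-O(e^{-3\lambda}/\delta)$, the bad angles fill at most a fraction $\delta$ of *every* interval $[0,\phi]$.

When $\|C\|\le3\sqrt L$, the two derivatives are always bounded by $3\sqrt L$ and $10L$. Integrating, and using $\delta=\lambda/L$, we obtain for all $\phi\in[0,\pi]$

$$
\|G(Cv_\phi)-G(x)\|\lesssim\sqrt\rho\,\phi,\qquad\|E(G,v_\phi)\|\lesssim\sqrt{\rho\lambda}\,\phi. \tag{12}
$$

*Step 3: all directions.* Take a union bound over a $\delta$-net of directions $e$, of size at most $(3/\delta)^{K'}$. The total failure probability is $O(e^{-2\lambda})+e^{-L/2}\le e^{-\lambda}$. Moving $e$ by $\delta$ moves $v_\phi$ by at most $\delta\phi$. The maps $G(C\,\cdot)$ and $E(G,\cdot)$ have Lipschitz constants at most $3\sqrt L$ and $10L$, so (12) extends to every $e$. Finally, $\phi\le\frac\pi2\|v_\phi-m\|$. ∎

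### 3.3 Proof of Lemma 5

We reduce each condition to $e^{O(D\ell)}$ representatives. The reductions hold on the event $\max_n\|C_n\|\le3\sqrt L$.

For (R1) and (R2), choose a $\delta$-net, in the Lipschitz norm, among the tame second components of $\mathcal R$. It has at most $(3/\delta)^{2D}$ elements. A perturbation of Lipschitz norm $\delta$ changes the left sides of (R1) and (R2) by at most $10L\delta\|v-m_n\|$ and $3\sqrt L\delta\|v-m_n\|$. For $c_3\ge20$, the conclusion of Lemma 4 for a net element therefore implies both conditions for its neighbors.

For (R3), condition on all the $(x_n,y_n)$. The vectors $\xi=(R_n(\Psi,m_n))_n$ form a fixed space of dimension at most $2D$. Partition it by the signs, in $\{-,0,+\}$, of the linear forms

$$
\xi_n[i]-\frac k{L^2}\,\xi_n[j],\qquad n\le N,\quad i,j\le L,\quad k\in\mathbb Z,\ |k|\le L^2 .
$$

In dimension $d$, $q$ linear forms have at most $(2q+1)^d$ sign patterns. So there are $e^{O(D\ell)}$ cells, and we pick one representative in each.

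If $\xi$ and $\xi'$ lie in the same cell, then $\xi_n$ and $\xi_n'$ have the same signs and the same coordinates of largest modulus. Either both vanish, or $\xi_n/\|\xi_n\|_\infty$ and $\xi_n'/\|\xi_n'\|_\infty$ differ by at most $L^{-2}$ in each coordinate. Hence the bound $\|P_nC_n^T\xi_n'\|\le3\sqrt\lambda\,\|\xi_n'\|$ implies (R3) at index $n$ for the whole cell. For a fixed $\xi'$, this bound fails with probability at most $e^{-\lambda}$.

For each representative of either kind, the failures are independent over $n$. Let $e^Q$ be the number of representatives, so $Q\lesssim D\ell$, and put $k=\lfloor4Q/\lambda\rfloor+1$. The probability that some representative fails at $k$ indices is at most

$$
e^QN^ke^{-k\lambda}\le e^{-k\lambda/2}\le e^{-\lambda/2}.
$$

The lemma follows with $b=2(k-1)\le8Q/\lambda$. ∎

## 4 Exact recovery

### 4.1 Proof of Theorem 2

The decoys certify only finitely many rounds. After those rounds we switch to weighted least squares. We keep the notation and the good event of Section 2.5, with $G_*=F$. Let $S$ be the set of indices with $\varepsilon_n\le2^{-T}$, so that $|S|\ge7N/8$.

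Let $W$ be the matrix obtained by stacking $A$ and $L^{-1/2}I_M$. For $\Delta\in\operatorname{span}\mathcal F$ and unit vectors $v=(v_n)$, define

$$
\alpha_n(\Delta,v)=\|(I-v_nv_n^T)C_n^TA\Delta(C_nv_n)\|,\qquad\beta_n(\Delta,v)=\|W\Delta(C_nv_n)\|.
$$

Let $\mathcal W=\{w\in[0,1]^S:\sum w_n\ge3N/4\}$. For $w\in\mathcal W$, write $|z|_w^2=\sum w_nz_n^2$ and $d_w(v)^2=\sum w_n\|v_n-m_n\|^2$. At least $N/2$ of the weights are at least $1/2$, so (3) gives

$$
\operatorname{Lip}(\Delta)\le\kappa\sqrt{2L}\,|\beta(\Delta,m)|_w. \tag{13}
$$

Since $\Delta$ is centered, $\|\Delta(C_nv_n)\|\le4\sqrt L\operatorname{Lip}(\Delta)$. Thus $\alpha_n$ and $\beta_n$ are $O(L\operatorname{Lip}\Delta)$-Lipschitz in $v_n$. Together with (13), this yields the following comparison.

> (∗) If $d_w(v)\le(\kappa L^3)^{-1}$, replacing $m$ by $v$ changes each of $|\alpha|_w$ and $|\beta|_w$ by at most $\frac12|\beta(\Delta,m)|_w$.

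The current estimates meet this condition for every $w$, because $\sqrt N\,2^{-T}\le(\kappa L^3)^{-1}$.

*Step 1: good weights exist.* We claim that some $w\in\mathcal W$ satisfies

$$
|\alpha(\Delta,m)|_w^2\le48c_3^2\lambda\,|\beta(\Delta,m)|_w^2\quad\text{for all }\Delta. \tag{14}
$$

Both sides are linear in $w$ and quadratic in $\Delta$. Apply the minimax theorem to $\mathcal W$ and the covariance matrices of trace one. It then suffices to find, for each centered Gaussian $\Delta$, weights for which (14) holds in expectation.

Suppose that $\mathbb E\alpha_n^2>48c_3^2\lambda\,\mathbb E\beta_n^2$. Since $\mathbb E\alpha_n^4\le3(\mathbb E\alpha_n^2)^2$, the Paley–Zygmund inequality gives $\alpha_n^2\ge\frac12\mathbb E\alpha_n^2$ with probability at least $1/12$. By Markov's inequality, $\beta_n^2\le24\,\mathbb E\beta_n^2$ with probability at least $23/24$. So, with probability at least $1/24$, the relation $(0,A\Delta)$ violates (R3) at $n$.

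By Lemma 5, there are at most $24b\le N/8$ such indices. Giving them weight $0$, and the rest of $S$ weight $1$, proves the claim.

*Step 2: computing weights.* By (∗), these weights satisfy (14) with the current $v$ in place of $m$ and a larger absolute constant. That inequality is a linear matrix inequality in $w$ with known coefficients. Fix any solution $w\in\mathcal W$. A second use of (∗) gives

$$
|\alpha(\Delta,m)|_w\lesssim\sqrt\lambda\,|\beta(\Delta,m)|_w\quad\text{for all }\Delta. \tag{15}
$$

*Step 3: the iteration.* Repeat, for $n\in S$,

$$
G\leftarrow\arg\min_{G\in\operatorname{span}\mathcal F}\sum_nw_n\|W(y_n-G(C_nv_n))\|^2,\qquad v_n\leftarrow\frac{p_n}{\|p_n\|},
$$

where $p_n=p_n((A,AG),v_n)$. Put $\Delta=G-F$ and $d=d_w(v)\le(\kappa L^3)^{-1}$.

In the weighted norm, $(W\Delta(C_nv_n))_n$ is an orthogonal projection of $(W(F(x_n)-F(C_nv_n)))_n$. By (R2) for $AF$, fact (d) and (∗),

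$$
|\beta(\Delta,m)|_w\lesssim\sqrt\rho\,d .
$$

Then (13) gives $\operatorname{Lip}(\Delta)\lesssim\kappa Ld\le L^{-2}$. So $p_n$ differs from $p_n(\Psi_*,v_n)$ by $O(1)$, and (8) gives $\langle m_n,p_n\rangle\ge\rho/2$.

Also $\|E_n(A\Delta,v_n)\|\le10L\operatorname{Lip}(\Delta)\|v_n-m_n\|$. By (6) and (R1) for $AF$,

$$
\|P_np_n\|\le\alpha_n(\Delta,m)+O(\sqrt{\rho\lambda})\,\|v_n-m_n\|.
$$

The new error at index $n$ is at most $\|P_np_n\|/\langle m_n,p_n\rangle$. By (15), the new value of $d$ is $O(\sqrt{\lambda/\rho})\,d\le d/2$. Hence $\operatorname{Lip}(G-F)\to0$ geometrically.

*Step 4: the remaining inputs.* Apply Lemma 4 to the deterministic map $H^TF$ with $\rho=\|H\|_F^2$, for all $N$ indices and both global signs. By (6),

$$
p_n((H^T,H^TF),v)=\|H\|_F^2\,m_n-E_n(H^TF,v).
$$

By (R1), normalizing this vector halves the error of any unit vector $v$. Using $G$ and $\mathbb E\nabla G$ in place of $F$ and $H$ perturbs it by $O(L\operatorname{Lip}(G-F))$. Running this update alongside Step 3 therefore makes every estimate converge geometrically. ∎

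**Remark.** Some hypothesis such as (3) is needed. Let $K\ge3$ and $k\le N$. Choose disjoint symmetric pairs of open intervals $I_1,\dots,I_k$, each pair of Gaussian measure $1/(2N)$. Let $\chi_j$ be odd, $1$-Lipschitz, and nonzero exactly on $I_j$. The systems

$$
F(x)=\tfrac12\Big(x+\sum_j\chi_j(x[1])\,a_j\Big),\qquad a_j[1]=0,\quad\|a_j\|\le1,
$$

have effective rank at least $L/4$ and span at most $D=kL$ dimensions. Draw the $a_j$ and $m_n$ uniformly. If $n$ is the only index with $x_n[1]\in I_j$, then $a_j$ affects only $y_n$, and the conditional law of $m_n$ given the data has no atoms. On average, at least $k/4=D/(4L)$ inputs therefore cannot be recovered exactly by any method.

### 4.2 Proof of Theorem 4

Pad with $J=r_0-K+1$ decoys. Let $\mathcal U$ be the set of tuples $(u_n)$ for which there is a common $\theta$ such that each $u_n$ is an isolated solution of $F_\theta(C_nu)=y_n$ on the unit sphere. The set of such pairs $(\theta,u)$ is semialgebraic and has finite fibers over $\theta$. So $\dim\mathcal U\le D$, and every subset of $\mathcal U$ has a $t$-net of size $O(t^{-D})$ as $t\to0$ [26]. Constants in this proof may depend on everything except $t$.

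The true tuple lies in $\mathcal U$ almost surely. Indeed, $m_n^\perp$ has dimension $r_0$, so $\nabla F_{\theta_*}(x_n)C_n$ is almost surely injective on it. The decoder returns any $u\in\mathcal U$ with $\Pi_nu_n=0$ for all $n$.

Condition as in Lemma 1, which fixes $\mathcal U$. Fix $a>0$ and a set $S$ with $J|S|>D$. Consider the tuples in $\mathcal U$ with $\|P_nu_n\|\ge a$ for all $n\in S$, and take a $t$-net of them. A given net point satisfies $\|\Pi_nu_n\|\le t$ for all $n\in S$ with probability $O(t^{J|S|})$. The probability that one of these tuples passes the test is thus $O(t^{J|S|-D})$ for every $t$, hence zero. A union bound over $S$ and rational $a$ finishes the proof. ∎

## 5 Applications

Here $\hat h$ is the unnormalized discrete Fourier transform, so convolution by $h$ has norm $\|\hat h\|_\infty$. Scalar functions act entrywise.

### 5.1 Blind super-resolution through an unknown amplifier

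Fix linearly independent, centered, Lipschitz functions $\varphi_1,\dots,\varphi_q$, each even or odd. Let $\mathcal F$ consist of the Hammerstein systems

$$
F(x)=\sum_jh_j*\varphi_j(x),\qquad\sum_j\operatorname{Lip}(\varphi_j)\|\hat h_j\|_\infty\le1 .
$$

The filters $h_j\in\mathbb R^L$ are otherwise arbitrary, and their spectra may vanish. The effective rank is $\|\sum_j(\mathbb E\varphi_j')\hat h_j\|^2$. Write $r=L/\mu^2$.

**Corollary 1.** *With constants depending only on the $\varphi_j$, assume*

$$
L\gtrsim\mu^2\log(e\mu)\,(K+\log LN),\qquad N\gtrsim\mu^2\log^3(LN).
$$

*Then all the filters and all the inputs are recovered exactly, up to the global sign, with probability $1-O(1/L)$.*

*Proof.* Here $D=qL$, so it suffices to verify (3) with $\kappa\lesssim\sqrt L$. Let $\xi_{nk}\in\mathbb C^q$ collect the $k$-th unitary Fourier coefficients of the vectors $\varphi_j(x_n)$. Its covariance is the positive definite Gram matrix of the $\varphi_j$. For a unit $a\in\mathbb C^q$, apply the Berry–Esseen theorem to the real or imaginary part of $a^T\xi_{nk}$, whichever has the larger variance. This gives

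$$
\Pr\big(|a^T\xi_{nk}|\le L^{-1/2}\big)\lesssim L^{-1/2}.
$$

By (d), $\|\xi_{nk}\|\lesssim\sqrt L$. Take a union bound over the frequencies, an $L^{-2}$-net of vectors $a$, and the sets $S$ with $|S|\ge N/2$. The failure probability is $L^{O(q)}\,O(L^{-1/2})^{N/2}\le1/L$. Off this event, for every $k$, $a$ and $S$, some $n\in S$ has $|a^T\xi_{nk}|\ge\frac12L^{-1/2}$. Parseval's identity now gives (3). ∎

For $q=1$ and $\varphi_1(s)=s$, this is the model of [1] with inputs of equal energy. The dependence on $K$ falls from $K^{3/2}$ to $K$ in the condition on $L$. It disappears from the condition on $N$, which now involves $\mu$.

### 5.2 Blur followed by an unknown sensor response

Suppose we observe $z=f(h*x)$, with $h$ fully unknown, $\|\hat h\|_\infty\le1$ and $\operatorname{Lip}(f)\le1$. Assume $f^{-1}=\sum_{j\le q}\theta_j\psi_j$, where $\theta$ is unknown and the known Lipschitz functions $\psi_j$ satisfy $\sum_j(\psi_j')^2\le1$. This forces $\|\theta\|\ge1$.

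Let $y=(y^1,\dots,y^q)$, where $y^j$ is $\psi_j(z)$ minus its time average. Then $y$ follows model (1), and $\sum_j\theta_jy^j=H_0x$, where $H_0$ is convolution by $h$ with the zero frequency removed. Multiplying this equation by $H_0^T/\|\theta\|^2$ gives a relation that is $r$-matched and $r$-tame for $r=\|H_0\|_F^2/\|\theta\|^2$.

Theorem 3 therefore applies with $\sigma=0$ and $D=(q+1)L$. The set $\mathcal K$ consists of the relations $\sum_ja_j*y^j=g*x$ with $\sum_j|\hat a_j|^2\le1$ at every frequency, $\|\hat g\|_\infty\le1$ and $\|\hat g\|^2\le r$.

### 5.3 Nonparametric systems with memory

**Corollary 2.** *Fix an integer $w\ge1$ and $\nu>0$. Let $y[t]=f(x[t],\dots,x[t-w+1])$, with indices modulo $L$. Here $f$ is any centered Lipschitz function with $|\partial_if|\le1/w$ and $\|\mathbb E\nabla f\|\ge\nu$. There is $c(w,\nu)>0$ such that, if $K\le cL$, a single output suffices to recover $\pm m$ in polynomial time with error*

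$$
O_{w,\nu}\big(L^{-1/w}(\log L)^{1/2+3/w}\big),
$$

*with probability $1-O(1/L)$.*

*Proof.* Take $r=\nu^2L$, and let $\mathcal A$ be spanned by the $w$ transposed shifts. Put a uniform grid with $q$ points per side on the cube of half-width $3\sqrt{\log L}$. Consider the piecewise multilinear functions on this grid with partial derivatives bounded by $1/w$. Extend them by clamping the coordinates, and center them. The corresponding systems form a polytope $\mathcal F$ of $1$-Lipschitz maps, with $D\le q^w$.

With probability $1-O(1/L)$, all input windows lie in the cube. The centered interpolant of $f$ then satisfies (2) with $\sigma=O_{w,\nu}(\sqrt{\log L}/q)$. Apply Theorem 1 with $N=1$, $\eta=1/2$, $T=\lceil\log_2L\rceil$, and $q^w$ a small multiple of $L/\log^3L$. ∎

The error tends to zero even when $K$ is proportional to $L$, where the bound $\sqrt{K/L}$ from linearization stays constant. No monotonicity of $f$ is needed.

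## 6 Conclusions and perspectives

For inputs in Gaussian subspaces, provable blind recovery does not require a linear system. Up to log factors, it is enough that the effective rank exceed $K+D/N$, the number of unknowns per input. This answers the question of [1] for convex families of Lipschitz systems with a sufficiently large linear part.

Three restrictions remain. First, the efficient algorithms do not cover even systems such as $x\mapsto|h*x|$, for which $H=0$. Theorem 4 covers this example, but not in polynomial time. Second, the $m_n$ have unit norm. An encoder can enforce this with one extra coordinate, but unknown amplitudes would in general make (7) nonconvex. Third, the decoys rely on rotation invariance, and we do not know a comparable certificate for the wavelet subspaces used in the experiments of [1].

## References

1. A. Cosse. From blind deconvolution to blind super-resolution through convex programming. arXiv:1709.09279.
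2. A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. arXiv:1211.5608.
3. A. Ahmed, L. Demanet. Leveraging diversity and sparsity in blind deconvolution. arXiv:1610.06098.
4. S. Ling, T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196.
5. X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. arXiv:1606.04933.
6. Blind deconvolution via invex optimization. arXiv:2612.49735.
7. Y. Li, K. Lee, Y. Bresler. Optimal sample complexity for blind gain and phase calibration. arXiv:1512.07293.
8. K. Poe, U. K. R. Tadipatri, B. D. Haeffele, R. Vidal. BLISS: Global blind identification of linear systems with sparse inputs. arXiv:2604.00520.
9. G. Giannakis, E. Serpedin. Linear multichannel blind equalizers of nonlinear FIR Volterra channels. *IEEE Trans. Signal Process.*, 1997.
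10. A. Taleb, J. Solé, C. Jutten. Quasi-nonparametric blind inversion of Wiener systems. *IEEE Trans. Signal Process.*, 2001.
11. L. Vanbeylen, R. Pintelon, J. Schoukens. Blind maximum likelihood identification of Hammerstein systems. *Automatica*, 2008.
12. N. Musavi, Z. Guo, G. E. Dullerud, Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.
13. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.
14. Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.
15. A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
16. S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.
17. D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
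18. E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.
19. R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inf. Theory*, 2009.
20. A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
21. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
22. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
23. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
24. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
25. N. Wiener. The ergodic theorem. *Duke Math. J.*, 1939.
26. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
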